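\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rin}{\mathcal{R}^{in}}
\newcommand{\Rout}{\mathcal{R}^{out}}

\begin{document}

\title{A Short Proof of Corrected Capacity Bounds for the Slotted Strongly
Asynchronous Channel with a Bursty User}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the bounds of Shahi, Tuninetti and Devroye for a user who sends
$e^{n\nu}$ messages of rate $R$ in unknown slots among $e^{n\alpha}$ are
corrected and given a short proof. The channel is discrete and memoryless, and
its noise distribution has full support. The original theorem is false as
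printed, as three counterexamples show. Its impermissible region is proved for
$\nu\neq\alpha$, with the input distribution read as the composition of the
code; for unrestricted codes, the union over input distributions becomes an
intersection. The proof averages twice to reduce an arbitrary code to one
codeword and one decoding set, and it yields a stronger bound. The whole of the
original achievable region is obtained when the messages may be encoded
jointly. When they are encoded separately, as in the original model and in our
converse, a point of that region is achievable with the corresponding
composition exactly when synchronous codes of that rate and composition can
have error probability $o(e^{-n\nu})$.
\end{abstract}

\section{Introduction}
A sensor that reports only when something happens leaves its receiver listening
to noise most of the time. The receiver has to find the reports before it can
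read them. When there are many reports and none may be lost, even very rare
errors of either kind matter.

Shahi, Tuninetti and Devroye~\cite{STD} modeled this situation by
$e^{n\alpha}$ blocks of $n$ channel uses, of which $e^{n\nu}$ carry a message
of rate $R$. Their main result, \cite[Theorem~1]{STD}, gives an achievable and
an impermissible region for $(R,\alpha,\nu)$. In this paper, we look for a
simple proof of that result. It cannot be proved exactly as printed, because
both halves have counterexamples. We therefore state the corrections that are
needed and prove the corrected theorem.

\subsection{Past Work}
Strong asynchronism with a single transmission was studied in~\cite{CTW} for a
synchronization pattern, in~\cite{TCW} for coded messages, and
in~\cite{Polyanskiy} under exact recovery of the transmission time. For a
single slot, the exponents of false alarm, missed detection and decoding error
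were studied in~\cite{Wang,WM}, and finite blocklength bounds were given
in~\cite{Lancho}.

Exponentially many transmissions under a global error criterion were considered
in~\cite{STD}, and with many users in~\cite{STDmassive}. We know of no argument
for \cite[Theorem~1]{STD} other than the original one. Its converse first
reduces to constant composition codebooks. It then bounds from below the
probability that noise resembles \emph{some} codeword, which is a union of
exponentially many overlapping events. Its three appendices use two second
moment estimates, a modified typical set, expurgation, an auxiliary decoder for
a tilted channel, a lemma from~\cite{Polyanskiy}, and a case distinction on the
rate.

We keep two ideas from~\cite{STD}: the threshold detector, and the observation
that a miss and a false alarm are independent and together defeat the Maximum
Likelihood (ML) decoder. Selecting the largest likelihood ratios is also
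standard in support recovery~\cite{GS,BMNT}. Isolating a codeword with a small
decoding set and then changing measure is the classical sphere packing
method~\cite{SGB,Haroutunian}; see also the meta-converse~\cite{PPV}. The
closest use of it that we know is \cite[Theorem~2]{Lancho}, where the mass of
the acceptance region of one slot is divided among the messages. We also borrow
the maximum likelihood envelope of~\cite{Shtarkov}, and
concatenation~\cite{Forney} with Gilbert's greedy code~\cite{Gilbert}.

\subsection{Contributions}
Our main step is to place the threshold where pure noise produces between one
and two false alarms on average in the whole window. With this choice, two
averaging arguments extract a single good codeword from any reliable code, and
no union of overlapping events has to be bounded from below. We show:
\begin{enumerate}
\item For $\nu\neq\alpha$, the impermissible region of~\cite{STD} for an input
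distribution $P$ is valid for codes of composition $P$, and the intersection of
these regions is valid for all codes in the model of~\cite{STD}. Both claims
follow from a stronger converse.
\item The entire achievable region of~\cite{STD} is attained if the messages
may be encoded jointly. The super-block decoding step of~\cite{STD} presupposes
this, but its model does not allow it. In that model one more condition is
needed, and it is necessary and sufficient for each composition. It holds
automatically when $R=0$ or $\nu=0$.
\item None of these three corrections (the quantifier on $P$, the exclusion of
$\nu=\alpha$, and the additional condition) can be omitted, even for a binary
symmetric channel.
\end{enumerate}
The only coding result we cite without proof is the ordinary channel coding
theorem, and the converse does not use it.

\subsection{Paper organization}
Section~\ref{sec:main} contains the model, the theorem, its proof and the
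counterexamples. Section~\ref{sec:conclusion} is the conclusion. Two standard
estimates are proved in the Appendix.

\subsection{Notation}
Logarithms are natural, $[K]:=\{1,\ldots,K\}$ and $[a]^+:=\max\{a,0\}$. The
type of a sequence is its empirical distribution. For a channel $V$ from $\cX$
to $\cY$, we write $V_{x^n}$ for the product output distribution under the
input $x^n$, and $[PV]$ for the output marginal under the input distribution
$P$. A distribution $\mu$ on $\cY$ is also regarded as a channel that ignores
its input, and $\mu^n$ is its $n$-fold product. We set
\[
D(V\|W|P):=\sum_{a,b}P(a)V(b|a)\log\frac{V(b|a)}{W(b|a)},
\qquad I(P,V):=D(V\|[PV]|P),
\]
so that
\begin{equation}\label{eq:chain}
D(V\|\mu|P)=I(P,V)+D([PV]\|\mu).
\end{equation}

\section{System model for fixed number of transmissions and main results}
\label{sec:main}
Let $Q$ be a discrete memoryless channel with finite alphabets $\cX$ and $\cY$.
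An idle transmitter sends the symbol $\star\in\cX$, and
$Q_\star:=Q(\cdot|\star)$ is positive on all of $\cY$. For $R,\alpha,\nu\geq0$
put
\[
M=\lceil e^{nR}\rceil,\qquad A=\lceil e^{n\alpha}\rceil,\qquad
K=\lceil e^{n\nu}\rceil .
\]
The codes of~\cite{STD}, which we call \emph{blockwise codes}, operate as
follows.
\begin{itemize}
\item A set $S\subseteq[A]$ of $K$ active blocks is drawn uniformly. Each
$i\in S$ is given an independent uniform message $m_i\in[M]$.
\item Block $i$ has a codebook $x_i^n(1),\ldots,x_i^n(M)\in\cX^n$. Its input is
$x_i^n(m_i)$ if $i\in S$ and $\star^n$ otherwise. Its output is $Y_i^n$.
\item The decoder observes $Y_1^n,\ldots,Y_A^n$. It errs unless it returns $S$
and all $K$ messages.
\end{itemize}
A \emph{super-block code} differs in one respect: the $K$ words sent, in order,
in the active blocks may depend on the whole vector of $K$ messages. A sequence
of codes of either kind \emph{achieves} $(R,\alpha,\nu)$ if its average error
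probability $\epsilon_n$ tends to zero. It has \emph{composition} $P$ if the
types of its length-$n$ codewords converge uniformly to $P$.

By an \emph{ordinary code} we mean a code for one synchronous block. We call
$(R,\nu)$ \emph{$P$-decodable} if there is a sequence of ordinary codes of
composition $P$ with $M$ codewords and average error probability $o(1/K)$. We
use the channel coding theorem in the following form
\cite[Theorem~10.2]{CK}: if $R<I(P,Q)$, there is a sequence of ordinary codes
of composition $P$ with $\lceil e^{nR}\rceil$ codewords whose maximal error
probability tends to zero.

For $\lambda\in[0,1]$, with $0^0=1$, define
\begin{equation}\label{eq:tilt}
Q_\lambda(b|a):=\frac{Q(b|a)^\lambda Q_\star(b)^{1-\lambda}}{Z_\lambda(a)},
\qquad Z_\lambda(a):=\sum_{b\in\cY}Q(b|a)^\lambda Q_\star(b)^{1-\lambda},
\end{equation}
and consider the sets of triples
\begin{align}
\Rin(P)&:=\bigcup_{\lambda\in[0,1]}
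\begin{Bmatrix}
\nu\leq\alpha\\
\alpha+R<D(Q_\lambda\|Q_\star|P)\\
\nu<D(Q_\lambda\|Q|P)\\
R<I(P,Q)
\end{Bmatrix},\label{eq:in}\\
\Rout(P)&:=\{\nu>\alpha\}\cup\{R>I(P,Q)\}\notag\\
&\qquad\cup\bigcup_{\lambda\in[0,1]}
\begin{Bmatrix}
\alpha>D([PQ_\lambda]\|Q_\star)+[I(P,Q_\lambda)-R]^+\\
\nu>D(Q_\lambda\|Q|P)
\end{Bmatrix}.\label{eq:out}
\end{align}
As printed, \cite[Theorem~1]{STD} says that blockwise codes achieve every
triple in $\bigcup_P\Rin(P)$ and no triple in $\bigcup_P\Rout(P)$.
Example~\ref{ex:bsc} below refutes both assertions. The corrected statement is
the following.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every triple in $\Rin(P)$ is achieved by super-block codes of
composition $P$. It is achieved by blockwise codes of composition $P$ if and
only if $(R,\nu)$ is $P$-decodable, which is always so for such a triple when
$R=0$ or $\nu=0$.
\item[(b)] Suppose that a sequence of blockwise codes achieves
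$(R,\alpha,\nu)$. Then $\nu\leq\alpha$, and there is a distribution $P$, equal
to the composition of the sequence if it has one, with the following property.
For $V=Q$, and for every channel $V$ with $D(V\|Q|P)<\nu$,
\begin{align}
R&\leq I(P,V),\label{eq:rate}\\
\alpha+R&\leq D(V\|Q_\star|P)\qquad\text{if }\nu<\alpha.\label{eq:sync}
\end{align}
\item[(c)] In particular, for $\nu\neq\alpha$, blockwise codes of composition
$P$ achieve no triple in $\Rout(P)$, and arbitrary blockwise codes achieve no
triple in $\bigcap_P\Rout(P)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Both directions use the likelihood ratio
\[
\Lambda(y^n,x^n):=Q_{x^n}(y^n)/Q_\star^n(y^n).
\]

{\bf Achievability.} Fix a triple in $\Rin(P)$ and a corresponding $\lambda$.
Write $D_0:=D(Q_\lambda\|Q_\star|P)$ and $D_1:=D(Q_\lambda\|Q|P)$. Both are
positive, so $0<\lambda<1$.

{\it Codebook generation.} Take an ordinary code $x^n(1),\ldots,x^n(M)$ of
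composition $P$, with decoder $\phi$, and use it in every block.

{\it Decoder.} Declare block $j$ active if
$\Lambda(Y_j^n,x^n(m))\geq\tau:=e^{n(D_0-D_1)}$ for some $m$, and apply $\phi$
to each block declared active. Uniformly over the codewords $x^n$, the Chernoff
bound (Appendix~\ref{app:chernoff}) gives
\begin{equation}\label{eq:chernoff}
\begin{aligned}
Q_\star^n[\Lambda(Y^n,x^n)\geq\tau]&\leq e^{-nD_0+o(n)},\\
Q_{x^n}[\Lambda(Y^n,x^n)<\tau]&\leq e^{-nD_1+o(n)}.
\end{aligned}
\end{equation}
Whatever codewords are sent, the declared set therefore differs from $S$ with
probability at most
\begin{equation}\label{eq:syncerr}
AMe^{-nD_0+o(n)}+Ke^{-nD_1+o(n)}\longrightarrow0 .
\end{equation}
If $(R,\nu)$ is $P$-decodable, choose the ordinary code to have average error
probability $o(1/K)$. By the union bound, $\phi$ is then correct in all $K$
active blocks with probability tending to one, and the triple is achieved.
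Decodability holds for $R=0$ because $M=1$, and for $\nu=0$ by the coding
theorem. Its necessity is shown in the converse.

{\it Super-block codes.} Choose $R'>R$ such that $(R',\alpha,\nu)\in\Rin(P)$,
and $\delta>0$ such that $(1-2\delta)R'>R$. Use the scheme above with an
ordinary code having $M'=\lceil e^{nR'}\rceil$ codewords and maximal error
probability $\eta_n\to0$. Then~\eqref{eq:syncerr} holds with $M'$ in place of
$M$. By Markov's inequality, $\phi$ errs in more than $\delta K$ active blocks
with probability at most $\eta_n/\delta\to0$.

It remains to correct $\delta K$ errors. Let $\mathcal{C}\subseteq[M']^K$ be a
maximal set with pairwise Hamming distances greater than $2\delta K$. The balls
of radius $2\delta K$ around its points cover $[M']^K$, and each has at most
$2^K(M')^{2\delta K}$ elements. Hence
$|\mathcal{C}|\geq((M')^{1-2\delta}/2)^K\geq M^K$ for large $n$. Encode the
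message vector as a point of $\mathcal{C}$, send one coordinate in each active
block, and decode to the nearest point of $\mathcal{C}$.

{\bf Converse.} Take blockwise codes with $\epsilon_n\to0$. Since $K\leq A$, we
have $\nu\leq\alpha$. Assume first that $\nu<\alpha$, so that $K/A\to0$.

{\it Step 1: choose a threshold.} Let $\phi_i(y^n)$ be a message $m$ that
maximizes $\Lambda(y^n,x_i^n(m))$. List all pairs $(i,y^n)\in[A]\times\cY^n$ in
decreasing order of this maximum, breaking ties arbitrarily. Relative to pure
noise, the likelihood of $(S,(m_i)_{i\in S})$ is
$\prod_{i\in S}\Lambda(Y_i^n,x_i^n(m_i))$. An ML decoder thus selects the $K$
blocks whose pairs $(i,Y_i^n)$ come first in the list, and returns
$\phi_i(Y_i^n)$ for each. It minimizes the average error probability, so we may
assume that it is used.

Give the pair $(i,y^n)$ the weight $Q_\star^n(y^n)$. The total weight is $A$.
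Let $G$ be the shortest initial segment of the list with weight at least $1$;
its weight is at most $2$. Define
\begin{gather*}
B_{i,m}:=\{y^n:(i,y^n)\in G,\ \phi_i(y^n)=m\},\\
p_i:=\frac1M\sum_{m}Q_{x_i^n(m)}(B_{i,m}^c),\qquad
q_i:=\sum_m Q_\star^n(B_{i,m}).
\end{gather*}
For each $i$ the sets $B_{i,m}$ are disjoint. We write $p(S)$ and $q(S)$ for
the sums of $p_i$ and $q_i$ over $i\in S$. By construction,
$1\leq q([A])\leq2$.

{\it Step 2: choose an active set.} Suppose that some active block $i$ has
$Y_i^n\notin B_{i,m_i}$ and that some idle block $j$ has $(j,Y_j^n)\in G$. Then
the decoder errs, because either $\phi_i(Y_i^n)\neq m_i$, or
$(i,Y_i^n)\notin G$ and $j$ is ranked ahead of $i$. Given $S$, the blocks are
independent. Using $1-t\leq e^{-t}$, we obtain
\begin{equation}\label{eq:product}
\PP[\text{error}\,|\,S]\geq\big(1-e^{-p(S)}\big)\big(1-e^{-q(S^c)}\big).
\end{equation}
Over a uniform $S$, the left side has mean at most $\epsilon_n$, and $q(S)$ has
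mean at most $2K/A$. By Markov's inequality we can fix an $S$ with
$\PP[\text{error}\,|\,S]\leq3\epsilon_n$ and $q(S)\leq6K/A$. Then
$q(S^c)\geq1-o(1)$, and~\eqref{eq:product} forces
\begin{equation}\label{eq:pS}
p(S)\longrightarrow0 .
\end{equation}
In particular, some block has $p_i=o(1/K)$, and its codebook with the decoder
$\phi_i$ has average error probability at most $p_i$. This proves the necessity
of decodability in~(a).

{\it Step 3: choose a codeword.} Define a measure on $\cY^n$ by
$U(y^n):=\max_\mu\mu^n(y^n)$, the maximum being over distributions on $\cY$. A
single $\mu$ attains the maximum throughout each type class, so
$U(\cY^n)\leq(n+1)^{|\cY|}$. For $(i,m)$ uniform on $S\times[M]$, the
quantities
\[
Q_{x_i^n(m)}(B_{i,m}^c),\qquad Q_\star^n(B_{i,m}),\qquad U(B_{i,m})
\]
have means at most $p(S)/K$, $6/(AM)$ and $(n+1)^{|\cY|}/M$. By Markov's
inequality, for some pair all three are at most four times these bounds. Its
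codeword $x^n$ and its set $B$ satisfy
\begin{equation}\label{eq:one}
Q_{x^n}(B^c)=o(e^{-n\nu}),\qquad
Q_\star^n(B)\leq24\,e^{-n(\alpha+R)},\qquad
U(B)\leq e^{-nR+o(n)}.
\end{equation}

{\it Step 4: change the measure.} Pass to a subsequence along which the type of
$x^n$ converges, and call the limit $P$. If the codes have a composition, it is
$P$. We use the following standard fact, proved in Appendix~\ref{app:change}.

\begin{lemma}\label{lem:change}
Let the type of $x^n$ tend to $P$ along a sequence of blocklengths, and let
$V,W$ be channels such that $W(b|a)>0$ whenever $V(b|a)>0$. If
$V_{x^n}(E_n)\geq1/2$ along this sequence, then
$W_{x^n}(E_n)\geq e^{-nD(V\|W|P)-o(n)}$.
\end{lemma}

Let $V$ be as in~(b). Replace $V(\cdot|a)$ by $Q(\cdot|a)$ whenever $P(a)=0$.
This changes no quantity in~(b), and it ensures that $Q(b|a)>0$ whenever
$V(b|a)>0$. We claim that $V_{x^n}(B)\geq1/2$ for all large $n$. For $V=Q$ this
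follows from the first bound in~\eqref{eq:one}. If $D(V\|Q|P)<\nu$ and the
claim failed infinitely often, Lemma~\ref{lem:change} with $E_n=B^c$ and $W=Q$
would contradict that same bound.

Now apply Lemma~\ref{lem:change} with $E_n=B$. Taking $W=Q_\star$ and using the
second bound in~\eqref{eq:one} gives~\eqref{eq:sync}. Taking for $W$ any
positive distribution $\mu$ on $\cY$ and using $\mu^n(B)\leq U(B)$ gives
$R\leq D(V\|\mu|P)$. Letting $\mu\to[PV]$ gives~\eqref{eq:rate}.

If $\nu=\alpha$, then $S=[A]$, and we let $G$ be the whole list. Now
$\epsilon_n\geq1-e^{-p(S)}$ gives~\eqref{eq:pS} directly. The rest of the
argument applies with the bound on $Q_\star^n(B)$ omitted. This
completes (a) and~(b).

Finally, let $\nu<\alpha$. Inequality~\eqref{eq:rate} with $V=Q$ excludes
$R>I(P,Q)$. If $\nu>D(Q_\lambda\|Q|P)$, then~\eqref{eq:sync}
and~\eqref{eq:chain} give
\[
\alpha\leq D([PQ_\lambda]\|Q_\star)+I(P,Q_\lambda)-R .
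\]
Hence the triple is not in $\Rout(P)$, which proves~(c).
\end{IEEEproof}

\begin{remark}
The converse applies along any subsequence of blocklengths. For the triples and
codes that it excludes, the error probability therefore stays bounded away from
zero.
\end{remark}

\begin{remark}
The argument in \cite[Appendix~C]{STD} needs the given codebook to be reliable
over a tilted channel. It infers this from the rate being below the mutual
information of that channel, which is not enough for an arbitrary codebook. In
Step~4 the corresponding fact comes for free: decoding all $K$ messages forces
an error probability $o(1/K)$, and this is small enough to survive the change
of measure.
\end{remark}

\begin{remark}\label{rem:tight}
Suppose that all entries of $Q$ are positive and that blockwise codes achieve a
triple with $\nu<\alpha$. Then, for the $P$ in~(b) and some $\lambda$, all the
inequalities in~\eqref{eq:in} hold with $\leq$ in place of $<$. Indeed, let
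$\lambda$ be the largest value in $[0,1]$ with $D(Q_\lambda\|Q|P)\geq\nu$. One
exists, since otherwise~\eqref{eq:sync} with $V=Q_\star$ would give
$\alpha+R\leq0$. Apply~\eqref{eq:sync} with $V=Q$ if $\lambda=1$, and with
$V=Q_{\lambda'}$, $\lambda'\downarrow\lambda$, otherwise. The rate inequality
is~\eqref{eq:rate} with $V=Q$.
\end{remark}

The following example shows that each correction is needed.

\begin{example}\label{ex:bsc}
Let $Q$ be the binary symmetric channel with crossover probability $0.1$, and
let $\star=0$.

{\it Decodability cannot be dropped.} For uniform $P$ and $\lambda=1/2$,
\[
D(Q_\lambda\|Q_\star|P)=D(Q_\lambda\|Q|P)=\tfrac12\log\tfrac53>0.255,
\qquad I(P,Q)>0.368 .
\]
Hence $(R,\alpha,\nu)=(0.14,\,0.11,\,0.1)$ lies in $\Rin(P)$. Let $V$ be the
binary symmetric channel with crossover probability $1/4$. For \emph{every}
input distribution $P'$,
\begin{align*}
D(V\|Q|P')&=\tfrac14\log\tfrac52+\tfrac34\log\tfrac56<0.093<\nu,\\
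I(P',V)&\leq\tfrac34\log3-\log2<0.131<R .
\end{align*}
By~\eqref{eq:rate}, no blockwise codes achieve this triple. The reason is that
$\nu$ exceeds the sphere packing exponent at rate $R$, so some message is lost
even if the receiver is told the active set.

{\it The union of the sets $\Rout(P)$ is not impermissible.} By the same
numbers and part~(a), blockwise codes achieve $(0.14,\,0.11,\,0)$. This triple
lies in $\Rout(P')$ when $P'$ is the point mass at $\star$, because then
$I(P',Q)=0$.

{\it The case $\nu=\alpha$ must be excluded from~(c).} For
$(R,\alpha,\nu)=(0,2,2)$ there is one message and every block is active, so the
error probability is zero. Yet $D(Q\|Q_\star|P')\leq0.8\log9<2$ for every $P'$.
By~\eqref{eq:chain}, the choice $\lambda=1$ places this triple in every
$\Rout(P')$.
\end{example}

\section{Conclusion}\label{sec:conclusion}
We corrected the main theorem of~\cite{STD} and gave a short proof of the
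corrected statement. For $\nu<\alpha$, every reliable blockwise code contains a
codeword and a set satisfying~\eqref{eq:one}, and the converse follows from
these three estimates. The achievable region of~\cite{STD} holds in full for
super-block codes. For blockwise codes of a given composition, what remains to
be decided inside that region is the classical question of how small the error
probability of a synchronous code can be.

\appendices

\section{Proof of~\eqref{eq:chernoff}}\label{app:chernoff}
Let $\psi:=\sum_aP(a)\log Z_\lambda(a)$. Taking logarithms
in~\eqref{eq:tilt} and averaging with respect to $P(a)Q_\lambda(b|a)$ gives
$\psi=-(1-\lambda)D_0-\lambda D_1$. With $\Lambda=\Lambda(Y^n,x^n)$,
\[
\EE_{Q_\star^n}[\Lambda^{\lambda}]=\EE_{Q_{x^n}}[\Lambda^{\lambda-1}]
=\prod_{t=1}^nZ_\lambda(x_t)=e^{n\psi+o(n)} .
\]
By Markov's inequality, the two probabilities in~\eqref{eq:chernoff} are at
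most $\tau^{-\lambda}e^{n\psi+o(n)}=e^{-nD_0+o(n)}$ and
$\tau^{1-\lambda}e^{n\psi+o(n)}=e^{-nD_1+o(n)}$, respectively.

\section{Proof of Lemma~\ref{lem:change}}\label{app:change}
Under $V_{x^n}$, the variable $L:=\log\big(V_{x^n}(Y^n)/W_{x^n}(Y^n)\big)$ is a
sum of $n$ independent, uniformly bounded terms. Its mean is
$d_n=nD(V\|W|P)+o(n)$. By Chebyshev's inequality, the event
$F_n:=\{L\leq d_n+n^{2/3}\}$ has $V_{x^n}$-probability at least $3/4$ for large
$n$. Hence
\[
W_{x^n}(E_n)\geq e^{-d_n-n^{2/3}}\,V_{x^n}(E_n\cap F_n)
\geq\tfrac14\,e^{-d_n-n^{2/3}} .
\]

\begin{thebibliography}{99}

\bibitem{STD} S.~Shahi, D.~Tuninetti, and N.~Devroye, ``On the capacity of the
slotted strongly asynchronous channel with a bursty user,'' arXiv:1701.08783.

\bibitem{CTW} V.~Chandar, A.~Tchamkerten, and G.~Wornell, ``Optimal sequential
frame synchronization,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~8, 2008.

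\bibitem{TCW} A.~Tchamkerten, V.~Chandar, and G.~Wornell, ``Communication under
strong asynchronism,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~10, 2009.

\bibitem{Polyanskiy} Y.~Polyanskiy, ``Asynchronous communication: Exact
synchronization, universality, and dispersion,'' \emph{IEEE Trans. Inf.
Theory}, vol.~59, no.~3, 2013.

\bibitem{Wang} D.~Wang, V.~Chandar, S.-Y.~Chung, and G.~Wornell, ``Error
exponents in asynchronous communication,'' in \emph{Proc. IEEE ISIT}, 2011.

\bibitem{WM} N.~Weinberger and N.~Merhav, ``Codeword or noise? Exact random
coding exponents for joint detection and decoding,'' \emph{IEEE Trans. Inf.
Theory}, vol.~60, no.~9, 2014.

\bibitem{Lancho} A.~Lancho, J.~\"Ostman, and G.~Durisi, ``On joint detection
and decoding in short-packet communications,'' in \emph{Proc. IEEE GLOBECOM},
2021; arXiv:2109.13669.

\bibitem{STDmassive} S.~Shahi, D.~Tuninetti, and N.~Devroye, ``The strongly
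asynchronous massive access channel,'' arXiv:1807.09934.

\bibitem{GS} Z.~Gao and S.~Stoev, ``Fundamental limits of exact support
recovery in high dimensions,'' arXiv:1811.05124.

\bibitem{BMNT} C.~Butucea, E.~Mammen, M.~Ndaoud, and A.~B.~Tsybakov, ``Variable
selection, monotone likelihood ratio and group sparsity,'' arXiv:2112.15042.

\bibitem{SGB} C.~E.~Shannon, R.~G.~Gallager, and E.~R.~Berlekamp, ``Lower
bounds to error probability for coding on discrete memoryless channels.~I,''
\emph{Inf. Control}, vol.~10, 1967.

\bibitem{Haroutunian} E.~A.~Haroutunian, ``Estimates of the error exponent for
the semi-continuous memoryless channel,'' \emph{Probl. Peredachi Inf.}, vol.~4,
no.~4, 1968.

\bibitem{PPV} Y.~Polyanskiy, H.~V.~Poor, and S.~Verd\'u, ``Channel coding rate
in the finite blocklength regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~56,
no.~5, 2010.

\bibitem{Shtarkov} Y.~M.~Shtarkov, ``Universal sequential coding of single
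messages,'' \emph{Probl. Inf. Transm.}, vol.~23, no.~3, 1987.

\bibitem{Forney} G.~D.~Forney, Jr., \emph{Concatenated Codes}. MIT Press, 1966.

\bibitem{Gilbert} E.~N.~Gilbert, ``A comparison of signalling alphabets,''
\emph{Bell Syst. Tech. J.}, vol.~31, 1952.

\bibitem{CK} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding
Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press,
2011.

\end{thebibliography}
\end{document}
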